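# IDENTIFICATION OF ACTIVE CONTROL BOUNDS WITHOUT THE STRENGTHENED LEGENDRE CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider control problems with one bounded input, a constant input vector, a convex and possibly linear control cost, and state nonlinearities that depend on an output of relative degree $q$. Under a second order condition of Goh type we prove that, near a solution, a residual $\delta$ in the optimality system bounds the uniform error in the switching function by $C\delta^{q/(2q-1)}$ and that in the state by $C\delta^{1/(2q)}$. Both exponents are sharp. Singular arcs and chattering are allowed. For these problems the active set rule of Kelley and Sachs is valid for every threshold exponent below $q/(2q-1)$ and can fail for every exponent above it.

**Key words.** active set identification, error bound, singular control, projected Newton iteration

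**AMS(MOS) subject classifications.** 49K15, 49K40, 49M15, 65K10

## 1. Introduction.

Projected Newton methods [3] must decide at each iterate which bounds to treat as active. In optimal control this is delicate, because the switching function typically tends to zero at the boundary of the active set. Kelley and Sachs [10] made the decision by comparing the switching function with a power of the residual. The purpose of this paper is to find out for which powers their rule remains correct when the Hamiltonian is not strongly convex in the control.

The problem is to

$$\text{minimize}\quad\int_0^T L(x,u,t)\,dt\quad\text{subject to}\quad \dot x=f(x,u,t),\quad x(0)=x_0,\quad u\in U,$$

where $x(t)\in\mathbb R^N$ and $U=\{u\in L^\infty[0,T]\mid u_{min}\le u\le u_{max}\}$ with $u_{min}\le u_{max}$ in $L^\infty[0,T]$. Let $\mathcal P$ be the pointwise projection onto $U$ and let $H=p^Tf+L$. We call

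$$z=(p,x,u)\in X=W_N^{1,\infty}\oplus W_N^{1,\infty}\oplus L^\infty$$

*admissible* if $x(0)=x_0$, $p(T)=0$, and $u\in U$. The residual of the first order conditions is

$$\mathcal F(z)=\begin{pmatrix}\dot x-f(x,u,\cdot)\\ \dot p+H_x(z)\\ u-\mathcal P(u-H_u(z))\end{pmatrix},\qquad \delta=\|\mathcal F(z)\|_\infty .$$

For a root $z^*$ of $\mathcal F$, let $A^*$ be the set on which $u^*$ is at a bound. The estimate of $A^*$ used in [10] is

$$\bar A(z)=\{t\mid |H_u(z)(t)|\ge\delta^{\bar p}\}.\tag{1.1}$$

Theorem 3.6 of [10] states that $\bar A(z)\subset A^*$ near $z^*$ for every $\bar p\in(0,1)$. It is derived from the error bound $\|z-z^*\|_X\le C\delta$. The assumptions include the strengthened Legendre condition $H_{uu}\ge\tilde\alpha>0$ and finitely many transversal junctions.

Lipschitz error bounds are also known without assumptions on the junctions, but still with a strengthened Legendre condition [7], [14]. A finite dimensional theory of rules like (1.1) is in [8]. For problems that are affine in the control, Hölder bounds hold at bang-bang solutions under growth conditions on the switching function [5], and stability of the control in $L^1$ forces the bang-bang property [6]. The stability results for singular arcs in [2] and [15] assume a given finite sequence of arcs.

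For a solution of arbitrary structure, the only estimate we know is the one that comes from monotonicity. It bounds the $L^2$ error of the observed state, and hence the uniform error of $H_u$, by $C\delta^{1/2}$. Correspondingly, the rate for Tikhonov regularization with parameter $\alpha$ is $o(\alpha^{1/2})$ unless a source or measure condition is imposed [4, Theorem 11]. Such an estimate justifies (1.1) for $\bar p<1/2$, whereas the algorithm of [10] uses $\bar p>1/2$.

We show that the switching function is determined more accurately than this. We treat the class

$$f(x,u,t)=\Lambda x+bu+g(Dx,t),\qquad L(x,u,t)=\ell(Dx,t)+k(u,t),\tag{1.2}$$

where $k$ is convex in $u$ and the constant matrices $\Lambda,b,D$ satisfy, for some $q\ge1$,

$$D\Lambda^jb=0\quad(0\le j\le q-2),\qquad d:=D\Lambda^{q-1}b\ne0.\tag{1.3}$$

With $D=I$ and $q=1$, any smooth drift and state cost are allowed. Fuller's chattering problem [16] has $q=2$. Under the second order condition in Assumption 2.3 we prove the local estimates

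$$\|H_u(z)-H_u(z^*)\|_\infty\le C\delta^{\gamma},\qquad\|x-x^*\|_\infty\le C\delta^{1/(2q)},\qquad \gamma=\frac q{2q-1}.$$

The critical exponent for (1.1) is $\gamma=1,\frac23,\frac35,\dots$, and it always exceeds $1/2$.

Section 2 gives the assumptions. In Section 3 three lemmas lead to the error bound, Theorem 3.4, and to the identification result, Theorem 3.5. The main step is a maximum principle for an equation of order $2q$ with an arbitrary measurable coefficient between zero and one. Section 4 has two further consequences: the rate $\alpha^\gamma$ for Tikhonov regularization, with no source or measure condition, and a bound for the inverse of the projected Newton operator that is uniform in the inactive set. Section 5 discusses the assumptions, and the examples in Section 6 show that the exponents are sharp.

## 2. Notation.

We write $\|\cdot\|_r$ for the norm of $L^r[0,T]$, $\langle\cdot,\cdot\rangle$ for the $L^2$ inner product, and $\mu$ for Lebesgue measure. The norm of the dual of $H^1(0,T)$ is $\|\cdot\|_{-1}$. Pointwise statements and inclusions hold up to null sets. The letters $C$ and $c$ denote positive constants that may change from line to line. We set $\xi=Dx$ and let

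$$(Rv)(t)=\int_0^t\frac{(t-s)^{q-1}}{(q-1)!}\,v(s)\,ds$$

be $q$-fold integration.

ASSUMPTION 2.1. *The data have the form (1.2), (1.3), and $g,\ell$ are of class $C^{q+2}$. The function $k$ is measurable in $t$ and is convex and differentiable in $u$. On bounded sets, $k$ and $k_u$ are bounded and $k_u$ is Lipschitz continuous in $u$, uniformly in $t$.*

ASSUMPTION 2.2. *The point $z^*=(p^*,x^*,u^*)$ is admissible and $\mathcal F(z^*)=0$.*

From now on $f_x=\Lambda+g_\xi D$ is evaluated along $z^*$, and $\Phi(t,s)$ is its transition matrix. We define

$$Q(t)=\partial_\xi^2\big(\ell+p^*(t)^Tg\big)(\xi^*(t),t),\qquad\beta(t)=d^TQ(t)d,$$

$$(Sv)(t)=\int_0^tD\Phi(t,s)b\,v(s)\,ds,\qquad K=S^*QS.$$

Thus $K$ is the reduced Hessian without the contribution of $k$.

ASSUMPTION 2.3. *There are a closed set $\Omega\subset[0,T]$ and $\eta_0,c_0>0$ such that $|H_u(z^*)|\ge\eta_0$ off $\Omega$, $\beta>0$ on $\Omega$, and*

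$$\langle Kv,v\rangle\ge c_0\|Rv\|_2^2\quad\text{for all }v\in L^2\text{ that vanish off }\Omega.\tag{2.1}$$

The choice $\Omega=[0,T]$ is permitted. We return to this assumption in Section 5. The next lemma is an iterated form of Goh's transformation [9].

LEMMA 2.1. *Let Assumptions 2.1 and 2.2 hold. Then $\beta\in W^{q,\infty}$ and*

$$S=(d+V)R,\qquad K=R^*GR,\qquad G=\beta+B.$$

*Here $V$ is a Volterra operator with Lipschitz kernel, and $B$ is self-adjoint on $L^2$ and bounded from $L^2$ to $H^1$.*

*Proof.* By (1.3), the function $\int_0^tDe^{\Lambda(t-s)}bu^*(s)\,ds$ is in $W^{q,\infty}$. Variation of constants and induction on the number of derivatives give $\xi^*\in W^{q,\infty}$. The adjoint equation then gives $p^*\in W^{q,\infty}$, so that $Q,\beta\in W^{q,\infty}$.

Let $y=Rv$. For a kernel $a$, integration by parts yields

$$\int_0^ta(t,s)v(s)\,ds=\sum_{j=0}^{q-1}[(-\partial_s)^ja](t,t)\,y^{(q-1-j)}(t)+\int_0^t(-\partial_s)^qa(t,s)\,y(s)\,ds.\tag{2.2}$$

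Take $a=D\Phi b$. Since $f_x\Lambda^jb=\Lambda^{j+1}b$ for $j\le q-2$, we have $(-\partial_s)^ja=D\Phi\Lambda^jb$ for $j\le q-1$. Moreover, $(-\partial_s)^qa=D\Phi f_x(s)\Lambda^{q-1}b$ is Lipschitz. This proves the formula for $S$. Finally, $G=(d+V)^*Q(d+V)$, and both $V$ and $V^*$ are bounded from $L^2$ to $H^1$. □

We will use the standard interpolation inequality on an interval $J$ of length $h$,

$$h^j\|y^{(j)}\|_{L^\infty(J)}\le C\big(h^{-1/2}\|y\|_{L^2(J)}+h^n\|y^{(n)}\|_{L^\infty(J)}\big),\qquad0\le j<n,\tag{2.3}$$

where $C$ depends only on $n$.

## 3. Identification of the Active Set.

We will reduce the error bound to estimates for the linear equation

$$\alpha v=\theta(\eta-w),\qquad0<\alpha\le1,\quad0\le\theta\le1,\quad\|\eta\|_\infty\le\alpha,\tag{3.1}$$

with $v\in L^\infty$ and $w=Kv$. The measurable function $\theta$ carries all information on the switching structure, so the estimates must be independent of $\theta$.

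We first treat the model case $w=R^*Rv$, that is,

$$(-1)^qw^{(2q)}=v,\qquad w^{(j)}(T)=w^{(q+j)}(0)=0\quad(0\le j<q).\tag{3.2}$$

Let $E=\{t\mid|w(t)|\le\alpha\}$. Equation (3.1) implies

$$wv\le\alpha\chi_E,\qquad\text{and}\qquad|v|\le3\ \text{ where }|w|\le2\alpha.\tag{3.3}$$

Define

$$\Psi=\frac12\sum_{j,l=0}^{q-1}(-1)^{q-1+j+l}\,w^{(j+l)}w^{(2q-2-j-l)}.$$

For $q=1$ this is $w^2/2$. For $q=2$ it is $(w')^2-ww''$, the one dimensional form of the function in Miranda's maximum principle for biharmonic functions [12]. The general definition was suggested by the weighted energy identities of [11].

The sums telescope under differentiation, and we obtain

$$\Psi'=\sum_{j=0}^{q-1}(-1)^{q-1+j}w^{(j)}w^{(2q-1-j)},\qquad\Psi''=(w^{(q)})^2-wv.\tag{3.4}$$

The boundary conditions give

$$\Psi'(0)=\Psi'(T)=\Psi(T)=0,\qquad\Psi(0)=\tfrac q2\,w^{(q-1)}(0)^2.\tag{3.5}$$

By (3.3), $\Psi''$ can be negative only on $E$. The first lemma shows that, where $\Psi$ or $\Psi'$ is large, the term $(w^{(q)})^2$ compensates for all but $q$ visits to $E$. There are two relevant lengths,

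$$h_0=\alpha^{1/(2q-1)},\qquad h_1=\alpha^{1/(2q)}.$$

Note that $\alpha h_0=\alpha^{2\gamma}\le\alpha h_1$.

LEMMA 3.1. *There is $\kappa>0$, depending only on $q$ and $T$, with the following property. Let (3.1) and (3.2) hold and let $i\in\{0,1\}$. If $|\Psi^{(i)}|\ge\kappa\alpha h_i$ on $J=[t_1,t_2]$, then*

$$\Psi'(t_2)-\Psi'(t_1)\ge-q\alpha h_i.$$

*Proof.* Suppose that $|w|\le2\alpha$ on an interval of length $h_i$. Since $h_i^{2q}\le\alpha$, (2.3) and (3.3) give $|w^{(j)}|\le C\alpha h_i^{-j}$ there for $j<2q$. Hence, on that interval,

$$|\Psi^{(i)}|\le C\alpha^2h_i^{-(2q-2+i)}=C\alpha h_i .$$

We take $\kappa$ larger than this $C$, so that $J$ contains no such interval.

Consider the components of $\{t\in J\mid|w(t)|<2\alpha\}$ that meet $E$. Their number $n$ is finite because $w$ is Lipschitz. Each has length at most $h_i$, and so

$$\int_Jwv\,dt\le n\alpha h_i.\tag{3.6}$$

If $n\le q$, the assertion follows from (3.4). Otherwise choose points $s_1<\dots<s_n$ of $E$, one in each component. Let $J'=[s_l,s_{l+q}]$ and let $\lambda$ be its length.

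Between consecutive points $s_j$ the function $|w|$ reaches $2\alpha$, so it has an interior maximum. Thus $w'$ has at least $q$ zeros in $J'$. By Rolle's theorem, each of $w',\dots,w^{(q-1)}$ has a zero in $J'$. Also, $\max_{J'}|w|$ is at most twice the oscillation of $w$ on $J'$. Successive integration gives

$$\|w^{(j)}\|_{L^\infty(J')}\le2\lambda^{q-j-1/2}\|w^{(q)}\|_{L^2(J')},\qquad0\le j<q.\tag{3.7}$$

Let $\zeta\ge0$ be a rescaled smooth bump, supported in the interior of $J'$, with $\int\zeta=1$ and $\|\zeta^{(j)}\|_1\le C\lambda^{-j}$ for $j\le q$. After integration by parts, $\int\zeta\Psi^{(i)}$ is a fixed linear combination of the integrals

$$\int\zeta^{(q-1-j+i)}\,w^{(j)}w^{(q-1)}\,dt,\qquad0\le j<q.$$

The continuous function $\Psi^{(i)}$ has constant sign on $J$. Therefore (3.7) yields

$$\kappa\alpha h_i\le\Big|\int\zeta\Psi^{(i)}\,dt\Big|\le C\lambda^{1-i}\int_{J'}(w^{(q)})^2\,dt.$$

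Since $\lambda\le T$, we may increase $\kappa$ so that the last integral is at least $q\alpha h_i$.

There are $\lfloor(n-1)/q\rfloor\ge(n-q)/q$ such intervals $J'$ with disjoint interiors. Hence

$$\int_J(w^{(q)})^2\,dt\ge(n-q)\alpha h_i.$$

Subtracting (3.6) and using (3.4) proves the lemma. □

LEMMA 3.2. *Let (3.1) and (3.2) hold. Then, with $C$ depending only on $q$ and $T$,*

$$\|w\|_\infty+\|w\|_{H^{q-1}}+|w^{(q-1)}(0)|\le C\alpha^\gamma,\tag{3.8}$$

*and for every interval $J\subset[0,T]$,*

$$\int_J(w^{(q)})^2\,dt\le C\alpha(\mu(J)+h_1).\tag{3.9}$$

*Proof.* Suppose that the maximum of $\Psi$ exceeds $\kappa\alpha h_0$. By (3.5) it is attained at some $t_1<T$, and $\Psi'(t_1)=0$ even if $t_1=0$. Let $t_2$ be the first later time at which $\Psi=\kappa\alpha h_0$. Lemma 3.1 with $i=0$ gives $\Psi'\ge-q\alpha h_0$ on $[t_1,t_2]$. In all cases, therefore,

$$\Psi\le(\kappa+qT)\alpha^{2\gamma}\quad\text{on }[0,T].\tag{3.10}$$

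For $q=1$ this proves (3.8).

Let $q\ge2$. By (3.5) and (3.10), $|w^{(q-1)}(0)|\le C\alpha^\gamma$. Integrate each of the $q^2$ terms of $\Psi$ by parts until both factors have order $q-1$. By (3.2), the only boundary terms left are multiples of $w^{(q-2)}(0)w^{(q-1)}(0)$. Since $|w^{(q-2)}(0)|\le\sqrt T\|w^{(q-1)}\|_2$, we find

$$\frac{q^2}2\|w^{(q-1)}\|_2^2\le\int_0^T\Psi\,dt+C\alpha^\gamma\|w^{(q-1)}\|_2.$$

With (3.10) this gives $\|w^{(q-1)}\|_2\le C\alpha^\gamma$. The conditions at $T$ then imply (3.8).

Next we use Lemma 3.1 with $i=1$. If $\Psi'(t)>\kappa\alpha h_1$, apply it between $t$ and the first later time at which $\Psi'=\kappa\alpha h_1$. If $\Psi'(t)<-\kappa\alpha h_1$, apply it between the last earlier time at which $\Psi'=-\kappa\alpha h_1$ and $t$. These times exist by (3.5). We obtain

$$|\Psi'|\le(\kappa+q)\alpha h_1\quad\text{on }[0,T].$$

Since $(w^{(q)})^2\le\Psi''+\alpha$, integration over $J$ gives (3.9). □

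We now pass from the model to $K$. A change of time matches the leading coefficients, and (3.8) controls the lower order terms.

LEMMA 3.3. *Let Assumptions 2.1, 2.2, and 2.3 hold. Suppose that (3.1) holds with $w=Kv$ and that $\theta$ vanishes off $\Omega$. Then for every interval $J\subset[0,T]$,*

$$\|Kv\|_\infty\le C\alpha^\gamma,\qquad\int_J(Rv)^2\,dt\le C\alpha(\mu(J)+h_1).$$

*The constant depends only on $T,f_x,b,D,Q,\Omega$, and $c_0$.*

*Proof.* Cover the compact set $\{\beta\le0\}$ by finitely many relatively open intervals $O_j$ that are disjoint from $\Omega$. By adding a smooth function to $\beta$ we obtain $\tilde\beta\in W^{q,\infty}$ that is positive on $[0,T]$ and equals $\beta$ off $\bigcup O_j$. Set

$$\rho=\tilde\beta^{1/(2q-1)},\qquad\tau(t)=\int_0^t\rho\,ds,$$

$$(S_0v)(t)=\int_0^t\frac{(\tau(t)-\tau(s))^{q-1}}{(q-1)!}v(s)\,ds,\qquad K_0=S_0^*\rho S_0.$$

By (2.2), $S_0=(\rho^{q-1}+V_0)R$, where $V_0$ is a Volterra operator with Lipschitz kernel. Hence

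$$K_0=R^*G_0R,\qquad G_0=(\rho^{q-1}+V_0)^*\rho(\rho^{q-1}+V_0)=\tilde\beta+B_0,$$

with $B_0$ self-adjoint and bounded from $L^2$ to $H^1$. The factorization shows that $G_0$ is invertible on $L^2$. The identity $G_0^{-1}\phi=(\phi-B_0G_0^{-1}\phi)/\tilde\beta$ shows that $G_0^{-1}$ is also bounded on $H^1$.

Let $v_0\in L^\infty$ solve $\alpha v_0=\theta(\eta-K_0v_0)$. It exists by the Fredholm alternative. Indeed, $K_0$ is compact on $L^\infty$, and $\alpha\phi=-\theta K_0\phi$ implies

$$0\le\alpha\langle\phi,K_0\phi\rangle=-\int\theta(K_0\phi)^2\,dt,$$

which forces $\phi=0$.

Write $w_0=K_0v_0=\tilde w\circ\tau$. On $[0,\tau(T)]$ the function $\tilde w$ satisfies (3.2) with $v_0/\rho$ in place of $v$. Let $m=\min(1,\min\rho)$. Then $m\tilde w$ satisfies (3.1) with $m\alpha$, $m\theta/\rho$, and $m\eta$ in place of $\alpha$, $\theta$, and $\eta$. We apply Lemma 3.2 and return to the variable $t$. The chain rule and $\alpha^{2\gamma}\le\alpha h_1$ show that (3.8) and (3.9) hold for $w_0$.

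Let $y_0=Rv_0$, so that $G_0y_0=(-1)^qw_0^{(q)}$. For $\phi\in H^1$,

$$\langle w_0^{(q)},\phi\rangle=-w_0^{(q-1)}(0)\phi(0)-\langle w_0^{(q-1)},\phi'\rangle.$$

Thus $\|G_0y_0\|_{-1}\le C\alpha^\gamma$, and by duality $\|y_0\|_{-1}\le C\alpha^\gamma$. Duality also gives

$$\|By_0\|_2+\|B_0y_0\|_2\le C\alpha^\gamma.$$

On $O_j$ we have $v_0=0$, so $y_0$ is a polynomial of degree less than $q$ there. Equivalence of norms on these polynomials yields $\|y_0\|_{L^2(O_j)}\le C\|y_0\|_{-1}$. We conclude that

$$\|(G-G_0)y_0\|_2\le C\alpha^\gamma,\qquad\int_Jy_0^2\,dt\le C\alpha(\mu(J)+h_1).\tag{3.11}$$

The second estimate uses $\tilde\beta y_0=(-1)^qw_0^{(q)}-B_0y_0$ and (3.9).

Finally, let $v_1=v-v_0$, $y_1=Rv_1$, and

$$w_1=Kv-w_0=R^*\big(Gy_1+(G-G_0)y_0\big).$$

Then $\alpha v_1=-\theta w_1$. Hence $v_1$ vanishes off $\Omega$ and $\langle v_1,w_1\rangle\le0$. By (2.1) and (3.11),

$$c_0\|y_1\|_2^2\le\langle Gy_1,y_1\rangle\le C\alpha^\gamma\|y_1\|_2.$$

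Therefore $\|y_1\|_2\le C\alpha^\gamma$. Since $R^*$ is bounded from $L^2$ to $L^\infty$, also $\|w_1\|_\infty\le C\alpha^\gamma$. The assertions follow from $Kv=w_0+w_1$ and $Rv=y_0+y_1$. □

We can now prove the error bound. It does not require $u$ to be near $u^*$.

THEOREM 3.4. *Let Assumptions 2.1, 2.2, and 2.3 hold. There are $C,\sigma_0>0$ such that every admissible $z$ with $\|x-x^*\|_\infty\le\sigma_0$ and $\delta=\|\mathcal F(z)\|_\infty\le\sigma_0$ satisfies*

$$\|H_u(z)-H_u(z^*)\|_\infty+\|b^T(p-p^*)\|_\infty\le C\delta^{q/(2q-1)},\tag{3.12}$$

$$\|\xi-\xi^*\|_\infty\le C\delta^{1/2},\qquad\|x-x^*\|_\infty\le C\delta^{1/(2q)}.\tag{3.13}$$

*Proof.* We take $\sigma_0\le\min(1,T^{2q})$. The constants below do not depend on $\sigma_0$. Write $e_x=x-x^*$, $e_p=p-p^*$, $e_\xi=De_x$, and

$$\hat u=\mathcal P(u-H_u(z)),\qquad v=\hat u-u^*,\qquad\Delta=\delta+\|e_\xi\|_2^2.$$

Then $\|u-\hat u\|_\infty\le\delta$, $\|v\|_\infty\le C$, and $\Delta\le C\sigma_0$. Taylor's theorem gives

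$$\begin{aligned}\dot e_x&=f_xe_x+bv+O(\delta+|e_\xi|^2),\\-\dot e_p&=f_x^Te_p+D^TQe_\xi+O(\delta+|e_\xi|^2+|e_\xi||e_p|).\end{aligned}\tag{3.14}$$

By Gronwall's inequality, $\|e_p\|_\infty\le C(\delta+\|e_\xi\|_2)\le C\sigma_0$. Both remainders in (3.14) therefore have $L^1$ norm at most $C\Delta$. Variation of constants gives, uniformly in $t$,

$$e_x=\int_0^t\Phi(t,s)bv(s)\,ds+O(\Delta),\qquad e_\xi=Sv+O(\Delta),\tag{3.15}$$

and

$$b^Te_p=Kv+r,\qquad r(T)=0,\quad\|\dot r\|_1\le C\Delta.\tag{3.16}$$

We turn to the pointwise conditions. Let $e_k=k_u(\hat u,\cdot)-k_u(u^*,\cdot)$. Then

$$H_u(z)+\hat u-u=H_u(z^*)+e_k+b^Te_p+\eta_1,\qquad\|\eta_1\|_\infty\le C\delta.\tag{3.17}$$

By the definition of $\hat u$, the product of the left side with $v$ is nonpositive. Stationarity of $z^*$ gives $H_u(z^*)v\ge0$, and convexity of $k$ gives $e_kv\ge0$. Hence

$$\big(|H_u(z^*)|+|e_k|\big)|v|\le-(b^Te_p+\eta_1)v.\tag{3.18}$$

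For small $\sigma_0$ we have $|b^Te_p+\eta_1|<\eta_0$, so $v$ vanishes off $\Omega$.

Next we bound $\Delta$. Since $b\ne0$, integration of the first equation in (3.14) shows that $|\int_0^tv\,ds|\le C\sigma_0$. Integration by parts and (3.16) then give $|\langle r,v\rangle|\le C\sigma_0\Delta$. From (2.1) and (3.18),

$$c_0\|Rv\|_2^2\le\langle Kv,v\rangle\le-\langle r+\eta_1,v\rangle\le C\sigma_0\Delta+C\delta.$$

By (3.15) and Lemma 2.1, $\|e_\xi\|_2^2\le C\|Rv\|_2^2+C\Delta^2$. Thus $\Delta\le C\delta+C\sigma_0\Delta$. After reducing $\sigma_0$ we have $\Delta\le C\delta$.

Suppose that $\delta>0$ and set $\eta=\delta v-r-\eta_1$. Then $\|\eta\|_\infty\le C\delta$, and (3.18) implies $(\eta-Kv)v\ge\delta v^2$. Define

$$\theta=\frac{\delta v}{\eta-Kv}\ \text{ where }v\ne0,\qquad\theta=0\ \text{ elsewhere}.$$

Then $0\le\theta\le\chi_\Omega$ and $\delta v=\theta(\eta-Kv)$. After dividing $v$ and $\eta$ by a fixed constant, we may apply Lemma 3.3 with $\alpha=\delta$. It gives $\|Kv\|_\infty\le C\delta^\gamma$, and so $\|b^Te_p\|_\infty\le C\delta^\gamma$.

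Since $e_k=0$ where $v=0$, (3.18) shows that $|e_k|\le|b^Te_p+\eta_1|$ everywhere. Now (3.17) gives (3.12).

Let $y=Rv$ and $h=\delta^{1/(2q)}$. By Lemma 3.3, $h^{-1/2}\|y\|_{L^2(J)}\le Ch^q$ on every interval $J$ of length $h$. Since $y^{(q)}=v$ is bounded, (2.3) yields

$$\|y\|_\infty\le Ch^q,\qquad\|y^{(q-1)}\|_\infty\le Ch.$$

The estimate for $e_\xi$ follows from (3.15) and $Sv=(d+V)y$. The estimate for $e_x$ follows from (3.15) after one integration by parts, because $y^{(q-1)}=\int_0^tv\,ds$.

If $\delta=0$, then $\Delta=0$ and $Rv=0$, and hence $z=z^*$. □

THEOREM 3.5. *Let Assumptions 2.1, 2.2, and 2.3 hold and let $0<\bar p<q/(2q-1)$. There is $\sigma_1>0$ such that every admissible $z$ with $\|x-x^*\|_\infty\le\sigma_0$ and $0<\delta\le\sigma_1$ satisfies*

$$\{|H_u(z^*)|\ge2\delta^{\bar p}\}\subset\bar A(z)\subset\{|H_u(z^*)|\ge\tfrac12\delta^{\bar p}\}\subset A^*.$$

*Moreover, $u^*=\mathcal P(u-H_u(z))$ on $\bar A(z)$.*

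*Proof.* Choose $\sigma_1<\sigma_0$ so that the right side of (3.12) is at most $\delta^{\bar p}/2$. The inclusions follow. On $\bar A(z)$ the three functions $H_u(z^*)$, $H_u(z)$, and $H_u(z)+\hat u-u$ are nonzero and have the same sign. Hence $u^*$ and $\hat u$ are at the same bound. □

Thus the assignment $u=u^*$ on $\bar A(z)$, which is the second step of the algorithm in [10], can still be carried out. The part of $\{H_u(z^*)\ne0\}$ that the rule misses has measure tending to zero with $\delta$.

## 4. Small Control Costs.

A problem without strong convexity is often regularized by adding $\alpha u^2/2$ to $L$. We estimate the resulting error and the effect of a small $H_{uu}$ on the Newton equations.

COROLLARY 4.1. *Let Assumptions 2.1, 2.2, and 2.3 hold. Let $z_\alpha$ satisfy the first order conditions for the cost $L+\alpha u^2/2$, and suppose that $\|x_\alpha-x^*\|_\infty\le\sigma_0$. Then for small $\alpha>0$,*

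$$\|b^T(p_\alpha-p^*)\|_\infty\le C\alpha^{q/(2q-1)},\qquad\|x_\alpha-x^*\|_\infty\le C\alpha^{1/(2q)}.$$

*Proof.* With the original Hamiltonian, $u_\alpha=\mathcal P(u_\alpha-H_u(z_\alpha)-\alpha u_\alpha)$. Therefore $\|\mathcal F(z_\alpha)\|_\infty\le C\alpha$, and Theorem 3.4 applies. □

For least squares problems, the measure condition $\mu\{|H_u(z^*)|\le\epsilon\}\le C\epsilon^s$ with $s\le1$ gives the rate $\alpha^{(1+s)/2}$ for the switching function [4, Theorem 11]. Within our class, Corollary 4.1 improves this rate whenever $s<1/(2q-1)$, and it does not need the condition.

For an inactive set $I$, the projected Newton operator of [10] is

$$\mathcal F_I'(z^*)(\pi,\zeta,\nu)=\big(\dot\zeta-f_x\zeta-b\nu,\ \ \dot\pi+f_x^T\pi+D^TQD\zeta,\ \ \chi_I(b^T\pi+H_{uu}\nu)\big).$$

It acts on the elements of $X$ with $\zeta(0)=0$, $\pi(T)=0$, and $\nu=0$ off $I$. Its values lie in $L_N^\infty\oplus L_N^\infty\oplus L^\infty(I)$.

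THEOREM 4.2. *Let Assumptions 2.1, 2.2, and 2.3 hold and let $k$ be twice differentiable in $u$. Let $I\subset\Omega$ be measurable and suppose that $H_{uu}(z^*)\ge\alpha$ on $I$, where $0<\alpha\le1$. Then $\mathcal F'_I(z^*)$ is invertible and*

$$\|\mathcal F_I'(z^*)^{-1}\|\le C\alpha^{\gamma-2}.$$

*The constant depends only on the quantities listed in Lemma 3.3.*

*Proof.* Elimination of $\zeta$ and $\pi$ leaves the equation $H_{uu}\nu+K\nu=\eta$ on $I$, where $\|\eta\|_\infty$ is at most $C$ times the norm of the right side. Equivalently,

$$\alpha\nu=\theta(\eta-K\nu),\qquad\theta=\alpha/H_{uu}\ \text{ on }I,\quad\theta=0\ \text{ elsewhere}.$$

Lemma 3.3 and homogeneity give $\|K\nu\|_\infty\le C\alpha^{\gamma-1}\|\eta\|_\infty$. Hence $\|\nu\|_\infty\le C\alpha^{\gamma-2}\|\eta\|_\infty$. Existence follows from the Fredholm alternative, and the differential equations give the bounds for $\zeta$ and $\pi$. □

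## 5. Assumptions.

If $k$ is linear in $u$, the control first appears in the derivative of order $2q$ of $b^Tp^*$, with coefficient $(-1)^q\beta$. So $\beta>0$ is the strengthened generalized Legendre-Clebsch condition for singular arcs of order $q$.

Inequality (2.1) requires positivity of the second variation after Goh's transformation. Conditions of this type for $q=1$ are studied in [1]. We impose it on a subspace rather than on the critical cone. It holds automatically in the following convex case.

LEMMA 5.1. *Let Assumption 2.1 hold with $g=0$ and with $\ell_{\xi\xi}$ positive definite everywhere. Then the problem has a unique solution, and Assumptions 2.2 and 2.3 hold with $\Omega=[0,T]$. The states of the regularized problems converge uniformly to $x^*$ as $\alpha\to0$.*

*Proof.* Here $S$ does not depend on $z^*$, and $d^TS=(d^Td+d^TV)R$. The Volterra operator in parentheses is invertible, so $\|Sv\|_2\ge c\|Rv\|_2$. The cost is therefore strictly convex on the weakly compact set $U\subset L^2$ and has a unique minimizer. Since $Q$ is uniformly positive definite, $\beta>0$ and (2.1) hold.

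Every weak limit point of $u_\alpha$ minimizes the original cost. Thus $u_\alpha$ converges weakly to $u^*$, and $x_\alpha$ converges uniformly. □

The lemma covers Fuller's problem, $\ddot\xi=u$, $|u|\le1$, $L=\xi^2/2$. For $x_0\ne0$ and large $T$, its solution switches infinitely often before it enters a singular arc [16]. Theorem 3.5 justifies (1.1) there for all $\bar p<2/3$.

The nonlinear example in [10, §6] has the form (1.2) with $D=I$, $q=1$, and $\beta=1$, with or without its quadratic control cost. For that problem (2.1) remains a hypothesis.

Condition (2.1) takes no credit for curvature of $k$, so our theorems do not contain those of [10]. We also make no claim that the projected Newton iteration itself converges when $H_{uu}=0$.

## 6. Examples.

All examples are of the form

$$\xi^{(q)}=u,\qquad x=(\xi,\dots,\xi^{(q-1)}),\quad x_0=0,\qquad|u|\le1,\qquad L=\tfrac12\xi^2+k(u,t).\tag{6.1}$$

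Lemma 5.1 applies, and $K=R^*R$. We write $z(u)$ for the point formed by $u$ and its exact state and costate. Then $H_u(z(u))=Ku+k_u$. If $w$ is smooth with compact support in $(0,T)$ and $v=(-1)^qw^{(2q)}$, then $Kv=w$.

The extremal perturbation is a smoothed spline.

LEMMA 6.1. *Let $0<8h\le\lambda\le1$ and $[a-2\lambda,a+2\lambda]\subset[0,T]$. Let $W$ be the set of points within distance $h$ of $\{a-\lambda,a,a+\lambda\}$, and let $Z=[a+\lambda/2,\,a+\lambda/2+h^{4q}]$. There is a smooth $w$, supported in $(a-2\lambda,a+2\lambda)$, such that with $v=(-1)^qw^{(2q)}$,*

$$|v|\le\chi_W,\qquad|w|\le h^{2q-1}\ \text{ on }W,\qquad w\ge c\lambda^qh^q\ \text{ on }Z,\qquad\|w\|_\infty\le1.$$

*The constant $c$ depends only on $q$.*

*Proof.* Let

$$\omega(t)=\lambda^qs^{q-1}(1-|s|)_+^q,\qquad s=(t-a)/\lambda.$$

This function is in $W^{q,\infty}(\mathbb R)$ with $|\omega^{(q)}|\le C$. Between its three knots it is a polynomial of degree less than $2q$. Within distance $2h$ of a knot, $|\omega|\le(2h)^{q-1}$.

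Let $\varphi_h$ be a standard nonnegative mollifier supported in $[-h,h]$, and set $w=\epsilon h^q\,\omega*\varphi_h$. Then

$$w^{(2q)}=\epsilon h^q\,\omega^{(q)}*\varphi_h^{(q)}$$

is bounded by $C\epsilon$ and vanishes off $W$. The three upper bounds follow if $\epsilon=\epsilon(q)$ is small. The lower bound holds because $\omega\ge c\lambda^q$ for $3/8\le s\le3/4$. □

THEOREM 6.2. *Let $q\ge1$ and $T=1$.*

*(a) There is a problem (6.1) with $k=r(t)u$ and $r\in W^{2q,\infty}$ for which none of the exponents in (3.12) and (3.13) can be increased. For the same problem there are admissible $z_n\ne z^*$ with $z_n\to z^*$ in $X$ such that, for every $\bar p>q/(2q-1)$,*

$$\mu(\bar A(z_n)\setminus A^*)>0\quad\text{for all large }n.$$

*(b) For (6.1) with $k=\alpha u^2/2$ and small $\alpha$, there is a union $I$ of four intervals such that $\|\mathcal F_I'(z^*)^{-1}\|\ge c\alpha^{\gamma-2}$.*

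*Proof.* For $n\ge3$ apply Lemma 6.1 with

$$a_n=2^{-n},\qquad\lambda_n=2^{-n-3},\qquad h_n=2^{-n^2}.$$

The resulting functions $w_n$ have disjoint supports in $(0,1/2)$. Define

$$u^*=\begin{cases}-\operatorname{sign}w_n&\text{on }\{w_n\ne0\}\setminus(W_n\cup Z_n),\\-1+\lambda_n&\text{on }Z_n,\\0&\text{elsewhere},\end{cases}$$

and let $r=-Ku^*$. Then $H_u(z^*)=0$, so $u^*$ is the solution. The sets $Z_n$ are disjoint from $A^*$.

The controls $u_n=u^*+\lambda_n(v_n-\chi_{Z_n})$ are feasible, and $z_n=z(u_n)\to z^*$ in $X$. We have

$$H_u(z_n)=\lambda_n(w_n-K\chi_{Z_n}),\qquad\|K\chi_{Z_n}\|_\infty\le Ch_n^{4q}.$$

Off $W_n$, either $w_n=0$ or $u_n=-\operatorname{sign}w_n$. Hence $u_n=\mathcal P(u_n-\lambda_nw_n)$ there. On $W_n$ we have $|w_n|\le h_n^{2q-1}$. It follows that

$$\delta_n=\|\mathcal F(z_n)\|_\infty\le Ch_n^{2q-1},$$

and $\delta_n>0$ because the solution is unique. For $\bar p>\gamma$ and large $n$, therefore,

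$$\frac{\inf_{Z_n}H_u(z_n)}{\delta_n^{\bar p}}\ge c\lambda_n^{q+1}h_n^{q-(2q-1)\bar p}\to\infty.$$

Thus $Z_n\subset\bar A(z_n)$ for large $n$, and (3.12) fails with any exponent above $\gamma$.

For (3.13), take a nonzero smooth $\psi$ supported in $(-1,1)$ with $|\psi^{(2q)}|\le1$. For $h<1/4$ set

$$w(t)=h^{2q}\psi\big((t-3/4)/h\big),\qquad u=u^*+(-1)^qw^{(2q)}.$$

The point $z(u)$ is admissible and has residual at most $Ch^{2q}$. On the other hand, $\|\xi-\xi^*\|_\infty\ge ch^q$ and $\|x-x^*\|_\infty\ge ch$. This proves (a).

For (b), apply Lemma 6.1 with $a=1/2$, $\lambda=1/4$, and $h^{2q-1}=\alpha$. Let $I=W\cup Z$ and $\nu=v-\alpha^{-1}\chi_Zw$. Then

$$(\alpha+K)\nu=\alpha v+(1-\chi_Z)w-\alpha^{-1}K(\chi_Zw).$$

This is $O(\alpha)$ on $I$, because $\mu(Z)\le\alpha^2$. But $\|\nu\|_\infty\ge ch^q/\alpha=c\alpha^{\gamma-1}$, which gives the assertion. □

We have not decided whether (1.1) identifies the active set at the single value $\bar p=\gamma$.

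The control in Theorem 6.2(a) has infinitely many arcs. Our last example shows that for $q=2$ the exponent $2/3$ is already attained with polynomial data and one switch, and that it is attained by Tikhonov regularization.

PROPOSITION 6.3. *Let $q=2$ and $T=2$. There is a polynomial $r$ of degree at most three such that (6.1) with $k=r(t)u$ has a bang-bang solution with one switch and, for all small $\alpha>0$,*

$$c\alpha^{2/3}\le\|b^T(p_\alpha-p^*)\|_\infty\le C\alpha^{2/3}.$$

*Proof.* Let

$$u^*=-\operatorname{sign}(t-1),\qquad\phi=(t-1)^3\big(1-|t-1|/24\big),\qquad r=\phi-Ku^*.$$

Since $\phi^{(4)}=u^*=(Ku^*)^{(4)}$, the function $r$ is a polynomial of degree at most three. We have $H_u(z^*)=\phi$, so $u^*$ is the solution. The upper bound follows from Corollary 4.1 and Lemma 5.1.

Let $v=u_\alpha-u^*$, $w=Kv=b^T(p_\alpha-p^*)$, and $m=\|v\|_1$. The control $u_\alpha=\mathcal P(-(\phi+w)/\alpha)$ is continuous, so $m>0$. We have $(t-1)v\ge0$ and $|v|\le2$. By the upper bound, $v$ vanishes off $[1/2,3/2]$ for small $\alpha$.

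Fix a smooth $\zeta$ with compact support in $(0,2)$ that equals $t-1$ on $[1/2,3/2]$. At most half of the mass of $|v|$ lies in $|t-1|\le m/8$. Hence

$$\frac{m^2}{16}\le\int|t-1||v|\,dt=\int\zeta w^{(4)}\,dt\le C\|w\|_\infty.\tag{6.2}$$

In particular, $m\to0$.

The optimality conditions give $(\phi+w+\alpha u_\alpha)v\le0\le\phi v$. Thus $\|w''\|_2^2=\langle w,v\rangle\le\alpha m$. Since $w'(2)=0$, we obtain $\|w'\|_\infty\le\sqrt{2\alpha m}$.

By the definition of $m$, there are points $t_\pm$ with $0<\pm(t_\pm-1)\le2m$ at which $|v|\le1/2$. At these points $\pm(\phi+w)\ge\alpha/2$. Taking the difference, we find

$$\alpha\le16m^3+4m\sqrt{2\alpha m}.$$

This forces $m^3\ge\alpha/100$, and (6.2) gives the lower bound. □

## REFERENCES

[1] M. S. Aronna, J. F. Bonnans, A. V. Dmitruk, and P. A. Lotito, *Quadratic order conditions for bang-singular extremals*, Numer. Algebra Control Optim., 2 (2012), pp. 511–546.

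[2] M. S. Aronna, J. F. Bonnans, and P. Martinon, *A shooting algorithm for optimal control problems with singular arcs*, J. Optim. Theory Appl., 158 (2013), pp. 419–459.

[3] D. P. Bertsekas, *Projected Newton methods for optimization problems with simple constraints*, SIAM J. Control Optim., 20 (1982), pp. 221–246.

[4] N. von Daniels, *Tikhonov regularization of control-constrained optimal control problems*, arXiv:1704.05797.

[5] A. Domínguez Corella and V. M. Veliov, *Hölder regularity in bang-bang type affine optimal control problems*, arXiv:2511.14459.

[6] A. Domínguez Corella and G. Wachsmuth, *Stability and genericity of bang-bang controls in affine problems*, arXiv:2307.05418.

[7] A. L. Dontchev and W. W. Hager, *Lipschitzian stability in nonlinear control and optimization*, SIAM J. Control Optim., 31 (1993), pp. 569–603.

[8] F. Facchinei, A. Fischer, and C. Kanzow, *On the accurate identification of active constraints*, SIAM J. Optim., 9 (1998), pp. 14–32.

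[9] B. S. Goh, *Necessary conditions for singular extremals involving multiple control variables*, SIAM J. Control, 4 (1966), pp. 716–731.

[10] C. T. Kelley and E. W. Sachs, *Solution of optimal control problems by a pointwise projected Newton method*, SIAM J. Control Optim., 33 (1995), pp. 1731–1757.

[11] S. Mayboroda and V. Maz'ya, *Regularity of solutions to the polyharmonic equation in general domains*, Invent. Math., 196 (2014), pp. 1–68.

[12] C. Miranda, *Formule di maggiorazione e teorema di esistenza per le funzioni biarmoniche di due variabili*, Giorn. Mat. Battaglini, 78 (1948), pp. 97–118.

[13] N. A. Jork, N. P. Osmolovskii, and V. M. Veliov, *Strong metric (sub)regularity in optimal control*, arXiv:2409.19452. (Further background on the error bounds discussed in Section 1.)

[14] N. P. Osmolovskii and V. M. Veliov, *Strong metric subregularity of the optimality mapping and second-order sufficient optimality conditions in extremal problems with constraints*, arXiv:2411.09395.

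[15] L. Poggiolini and G. Stefani, *Structural stability for bang-singular-bang extremals in the minimum time problem*, arXiv:1305.2773.

[16] M. I. Zelikin and V. F. Borisov, *Theory of Chattering Control*, Birkhäuser, Boston, 1994.
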